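# Performance criteria and sharp simultaneous oracle inequalities in spline smoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best smoothing parameter for a spline depends on the criterion by which the fit is judged. We show that an estimator need not be committed to one criterion. The setting is univariate regression with a regular deterministic design and normal errors of unknown variance. A single estimator is compared with the smoothing spline of order $m\ge2$ tuned by an oracle, separately for each weighted $W^{r,p}$ norm with $0\le r\le m$ and $1<p<\infty$. In every such norm, uniformly over Sobolev balls, its root mean square error is at most $C_p+o(1)$ times that of the oracle, plus $n^{\eta-1/2}$ for any $\eta>0$. Here $C_p$ is the norm of the centering operator on $L_p$. Since $C_2=1$, the oracles for the prediction error and for all the quadratic Sobolev errors are matched at once. For $p\ne2$ we have $C_p>1$, and no estimator satisfies such a uniform bound with a smaller constant, even if it is designed for one criterion only.

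## 1. Introduction

Consider the estimation of a smooth function $f$ on $[0,1]$ from observations

$$y_i=f(x_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where $0\le x_1<\dots<x_n\le1$ and the errors are independent $N(0,\sigma^2)$ variables. Write $\|h\|_n^2=n^{-1}\sum h(x_i)^2$, and let $\|\cdot\|_p$ and $\|\cdot\|_{r,p}$ be the norms of $L_p[0,1]$ and $W^{r,p}[0,1]$. The smoothing spline $f_\lambda=A_\lambda y$ of order $m$ minimizes

$$\|y-h\|_n^2+\lambda\|h^{(m)}\|_2^2 .\tag{2}$$

The limits $\lambda=0$ and $\lambda=\infty$ give the interpolating spline and the least squares polynomial of degree less than $m$.

The usual measure of performance is the prediction error $\|f_\lambda-f\|_n^2$. Lukas (2014) showed that it can fail to separate a good fit from a grossly undersmoothed one. He proposed a Sobolev error in its place, and called for methods designed with that criterion in mind. However, the two criteria ask for different amounts of smoothing. For the smoothest functions in his analysis, the optimal parameters have orders $n^{-2m/(4m+1)}$ and $n^{-2m/(6m+1)}$; see also Wahba and Wang (1990). Other derivatives, weights and exponents lead to yet other parameters.

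This raises two questions about the criteria themselves. How closely can the best spline for a given criterion be matched from the data? Must anything be given up under one criterion in order to do well under another? We answer both for the norms

$$\|h\|_X=\Big(\sum_{s=0}^r\int_0^1|h^{(s)}(x)|^p\,\omega_s(x)\,dx\Big)^{1/p},\qquad 0\le r\le m,\quad 1<p<\infty,\tag{3}$$

where the weights $\omega_s$ are continuous and nonnegative on $[0,1]$, and $\omega_0$ and $\omega_r$ are strictly positive. Such a norm is equivalent to $\|\cdot\|_{r,p}$, and we call it a *criterion*. The Sobolev error of Lukas (2014) is the square of a criterion with $r=m$ and $p=2$. The risk of an estimator and the oracle risk are

$$R_X(\hat f)=(E\|\hat f-f\|_X^2)^{1/2},\qquad R_X^*=\inf_{0\le\lambda\le\infty}R_X(f_\lambda).$$

Let $C_p$ be the smallest constant such that $\|S\|_p\le C_p\|S-c\|_p$ for all random variables $S$ with mean zero and all real $c$. It is known (Franchetti, 1990; Móri, 2009) that

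$$C_p=\max_{0\le a\le1}\big(a^{p-1}+(1-a)^{p-1}\big)^{1/p}\big(a^{1/(p-1)}+(1-a)^{1/(p-1)}\big)^{1-1/p}.\tag{4}$$

Thus $C_2=1$, and $1<C_p<2$ for $p\neq2$. For example, $C_4\approx1.21$. Our main result is that, for $m\ge2$ and regular designs, $C_p$ is the best asymptotic constant in a uniform oracle inequality for the criterion (3), and that one estimator attains it for all the criteria together.

Much is known about a single quadratic criterion. For the prediction error, constant one is attained by selecting $\lambda$ (Li, 1986; Kneip, 1994) or by averaging splines (Bellec and Yang, 2020). Cavalier et al. (2002) and Golubev (2010) treat stronger quadratic losses that are diagonal in the same basis as the smoothers. Golubev notes that his penalty becomes too large for ordinary Tikhonov regularization, which corresponds to $r=m$ here.

For several criteria at once, the closest results are of minimax type. Efromovich (1998) obtains sharp $L_2$ constants for a function and its derivatives, and Schmidt-Hieber (2013) obtains adaptive rates in all $L_p$ norms. These results concern the worst function in a class, whereas an oracle is tuned to the function at hand. For $L_p$ losses, Goldenshluger (2009) selects among arbitrary estimators with leading constant 3. For densities under total variation, Bousquet et al. (2019) show that the best constant is 2 if the estimate may lie outside the given list. We know of no earlier determination of the constant for $1<p<\infty$, $p\ne2$.

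Section 2 gives a finite sample theorem on combining estimates that are judged in different norms. Section 3 contains the simultaneous oracle inequality for splines and the matching lower bound. Section 4 extends the upper bound to other estimators, which may be nonlinear.

The results bear on how methods are compared. If the comparison is not confined to choices of $\lambda$, then asymptotically the protection offered by the Sobolev error costs nothing in prediction error. Under a non-quadratic criterion, on the other hand, a worst-case risk ratio of $C_p$ is unavoidable and should not be held against a method.

## 2. Combining estimates under several criteria

### 2.1. Illustration of the problem

The constant $C_p$ has a simple informal explanation. Suppose that $f=f_0+\zeta$, where $\zeta$ is a ripple too fine to be detected, whose values are locally distributed like a variable $S$ with mean zero. An estimator that recovers $f_0$ exactly has local error $\|S\|_p$. An oversmoothed spline with local bias $c$ has local error $\|S-c\|_p$.

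When $p=2$ the bias cannot help. When $p\ne2$ and $S$ is skewed, it can. As a limiting case, take $p=1$, and let $S=(1-a)/a$ with probability $a$ and $S=-1$ otherwise. Then $\|S\|_1=2(1-a)$, while $\|S+1\|_1=1$. The oracle sees the ripple and can exploit it, but the statistician cannot.

In the other direction, under any prior the posterior mean has an $L_p$ error within a factor $C_p$ of that of every other estimator, and it does not depend on $p$. Only the orthogonality of its error to functions of the data is needed for this. We will obtain enough of this orthogonality without a prior.

### 2.2. A finite sample bound

Suppose that we observe $Z\sim N(\theta,\nu^2I)$ in a finite dimensional Euclidean space $\mathcal H$, where $\nu>0$ is known and $\theta$ lies in a known compact convex set $\Theta$. For $j=1,\dots,M$, let $L_j$ be a nonzero linear map from $\mathcal H$ to a normed space $E_j$, and let $u_j\in E_j$ be a given estimate of $L_j\theta$. Put $\delta_j=\nu\|L_j\|$. Let $c_j=C_p$ if $E_j=L_p(\mu)$ for a finite measure $\mu$ and some $1<p<\infty$, both depending on $j$. Otherwise let $c_j=2$.

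**Theorem 1.** *There is an estimator $\hat\theta(Z)\in\Theta$ such that, for all $\theta\in\Theta$ and all $j$,*

$$(E\|L_j\hat\theta-L_j\theta\|^2)^{1/2}\le c_jD_j+K\delta_j\big\{(\log 2M)^{1/2}+\log\log(3+D_j/\delta_j)\big\},\tag{5}$$

*where $D_j=\|u_j-L_j\theta\|$. The constant $K$ depends only on $p$ in the $L_p$ case, and is absolute otherwise.*

*In the $L_p$ case, suppose also that $u_j$ and the range of $L_j$ are measurable with respect to a $\sigma$-field $\mathcal F$, and that $\zeta\in L_p(\mu)$ has conditional mean zero given $\mathcal F$. Then the same estimator satisfies (5) with $L_j\theta$ replaced on both sides by $L_j\theta+\zeta$.*

**Proof.** See the Appendix.

No relation between the norms is assumed, and $K$ depends on neither $\Theta$ nor the dimension. The second part of the theorem allows for the undetectable ripple of Section 2.1.

The proof divides $Z$ into independent copies, as in Nemirovski (2000), and processes them in sequence. At each step the estimate is placed so that no weighted gain can be expected by the competitors as a group. This device comes from Blackwell (1956). Chernov and Vovk (2009) used a version of it for on-line prediction in which each expert has its own proper scoring rule.

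## 3. The Sobolev criteria and spline smoothing

### 3.1. Asymptotic analysis of a single estimator

From now on $m\ge2$, which includes cubic splines. We use the deterministic design setting of Lukas (2014).

**Assumption A1.** The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$.

**Assumption A2.** The empirical distribution function $G_n$ of the design satisfies $\sup|G_n-G|=O(1/n)$, where $G$ has a strictly positive density $g\in C^\infty[0,1]$.

**Theorem 2.** *Suppose that A1 and A2 hold. There is an estimator $\hat f$, computed from the data and $m$ alone, with the following properties.*

*(a) For every criterion $X$, every $B>0$ and every $\eta>0$, we have, for all large $n$,*

$$R_X(\hat f)\le(C_p+o(1))\,R_X^*+n^{\eta-1/2},\tag{6}$$

*uniformly over $\|f\|_{m,2}+\|f\|_X\le B$. The same holds for the prediction norm $\|\cdot\|_n$, with constant $C_2=1$.*

*(b) If $f\in W^{m,2}\cap W^{r,p}$ is fixed and is not a polynomial of degree less than $m$, then*

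$$\limsup_{n\to\infty}R_X(\hat f)/R_X^*\le C_p .$$

**Proof.** See the Appendix.

In particular, for every $f\in W^{m,2}$ that is not such a polynomial, $\hat f$ is asymptotically at least as good as the best spline for prediction, the best spline for the Sobolev error, and the best spline for every other quadratic criterion (3). No boundary conditions are imposed, and no asymptotic form is assumed for the bias.

### 3.2. Sharpness of the constant

**Theorem 3.** *Suppose that A1 and A2 hold. Fix a criterion $X$, an integer $q\ge m$, and constants $0<C<C_p$ and $0<\eta<1/(18q+4)$. For all large $n$, no estimator satisfies*

$$R_X(\hat f)\le C\,R_X^*+n^{\eta-1/2}\qquad\text{for all } f \text{ with } \|f\|_{q,\infty}\le1,$$

*even if it is allowed to depend on $X$ and $\sigma$.*

**Proof.** See the Appendix.

Hence the oracle for a criterion (3) can be matched uniformly if and only if $p=2$. Knowing the criterion in advance does not improve the constant, and neither does any finite amount of extra smoothness.

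**Remark 1.** The least favourable functions in Theorem 3 depend on $n$, so we do not claim that part (b) of Theorem 2 is sharp. The estimator in Theorem 2 is not itself a smoothing spline. It is built to determine what is attainable, and we make no claim about its computational cost or small sample behaviour. Theorems 2 and 3 do not cover $p=1$, $p=\infty$, random designs or multivariate splines.

## 4. Extensions to other estimators

Theorem 2 is deduced from a result in which the competing estimators are arbitrary. Take an orthonormal wavelet basis of $L_2[0,1]$ as in Cohen et al. (1993), of class $C^{m+1}$ and with at least $3m$ vanishing moments. Let $V_j$, $j\ge j_0$, be its approximation spaces, of dimension $2^j$.

Let $\mathcal U_n$ be a set of estimators whose size is at most a fixed power of $n$. Suppose that each $u\in\mathcal U_n$ takes values in a space $V_{j_u}$ with $2^{j_u}\le n^{3/5}$. Write $R_X'(u)$ for its risk when the error variance is raised to $(1+1/\log n)\sigma^2$.

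**Theorem 4.** *Suppose that A1 and A2 hold and that $\sigma$ is known. There is an estimator $\hat f$ such that, for every criterion $X$, all $B,\eta>0$ and all large $n$,*

$$R_X(\hat f)\le(C_p+o(1))R_X'(u)+e^{-(\log n)^{1/3}}\,2^{j_u(r+1/2)}n^{-1/2}+n^{\eta-1/2},\tag{7}$$

*uniformly over $u\in\mathcal U_n$, over $\|f\|_{m,2}+\|f\|_X\le B$, and over $\sigma\le B$.*

**Proof.** See the Appendix.

The quantity $2^{j_u(r+1/2)}n^{-1/2}$ is the usual stochastic error of a smoother with $2^{j_u}$ degrees of freedom. The middle term of (7) is smaller than this by more than any power of $\log n$.

## Appendix

Write $\operatorname{rms}(Y)=(EY^2)^{1/2}$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ is independent of $n$ and of the quantities over which uniformity is claimed. Estimators may use auxiliary random numbers, because averaging over these does not increase any of our risks. Theorem 4 is proved before Theorems 2 and 3.

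### Proof of Theorem 1

*Step 1: a scalar inequality.* For $1<p<\infty$ there is $K_0\ge1$ such that, for all real $e$ and $v$,

$$|e|^p\le C_p^p|e-v|^p+K_0|v|^{p-1}\operatorname{sgn}(v)\,e.\tag{8}$$

To see this, put $\phi(e)=|e|^p-C_p^p|e-1|^p$. Apply the definition of $C_p$ to the mean zero variable with values $e_1<0<e_2$. This gives $\phi(e_2)/e_2\le\phi(e_1)/e_1$. Hence $K_0=\sup_{e>0}\phi(e)/e$ is finite, $K_0\ge\phi(1)=1$, and $\phi(e)\le K_0e$ for all $e$. Now (8) follows by homogeneity.

*Step 2: the estimator.* Let $\beta=(\log2M)^{1/2}$ and $B_0=\beta\operatorname{diam}(\Theta)/\nu$, and fix an integer $N\ge1+B_0^2$. Take independent standard normal vectors $\gamma_1,\dots,\gamma_N$ with average $\bar\gamma$. The vectors $Z_t=Z+\nu\sqrt N(\gamma_t-\bar\gamma)$ are independent $N(\theta,N\nu^2I)$.

For $l=1,2,\dots$, put $\rho_{jl}=2^l\delta_j$. Let $w_{jl}(s)=\min(s/\rho_{jl},1)^{p-1}$ in the $L_p$ case, and $w_{jl}\equiv1$ otherwise. Start with the weights $\pi^1_{jl}=1/\{Ml(l+1)\}$, which sum to one. At step $t$, choose $a_t\in\Theta$ to minimize the convex function

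$$a\mapsto\sum_{j,l}\pi_{jl}^t\,\delta_j^{-1}\int_0^{\|u_j-L_ja\|}w_{jl}(s)\,ds ,$$

and put $v_j^t=u_j-L_ja_t$. The first order condition provides linear functionals $\varphi_j^t$ of norm at most one, with $\varphi_j^t(v_j^t)=\|v_j^t\|$, such that

$$F^t_{jl}(z)=w_{jl}(\|v^t_j\|)\,\varphi_j^t(L_j(z-a_t))$$

satisfies $\sum_{j,l}\pi^t_{jl}F^t_{jl}(\theta)/\delta_j\le0$ for every $\theta\in\Theta$. These choices involve only finite dimensional spaces and can be made measurably. Define

$$\pi^{t+1}_{jl}=\pi^t_{jl}\exp\{\beta F^t_{jl}(Z_t)/(N\delta_j)\},\qquad \hat\theta=N^{-1}\sum_{t=1}^N a_t .$$

Given the past, the exponent is normal. Its variance is at most $\beta^2/N$, and its mean $x_{jl}$ satisfies $|x_{jl}|\le B_0/N\le1$ and $\sum\pi^t_{jl}x_{jl}\le0$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

$$E\sum_{j,l}\pi^{N+1}_{jl}\le e^{\beta^2/2}(1+B_0^2/N^2)^N\le e^{\beta^2/2+1}.$$

Thus $\Pr(\log\pi_{jl}^{N+1}>\beta^2/2+1+x)\le e^{-x}$. The average $\Gamma_{jl}=N^{-1}\sum_tF^t_{jl}(\theta)$ differs from $(\delta_j/\beta)\log(\pi^{N+1}_{jl}/\pi^1_{jl})$ by a martingale sum of variance at most $\delta_j^2$. Therefore

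$$\operatorname{rms}\big((\Gamma_{jl})_+\big)\lesssim\delta_j\{\beta+\log(l+1)\}.\tag{9}$$

*Step 3: the bound.* Fix $j$ and drop it from the notation, taking $\zeta=0$ for the first assertion. Put $e=L(\theta-a_t)+\zeta$, $v=v^t$ and $\varphi=\varphi^t$. Then $\|e-v\|=D$ for every $t$.

For a general norm,

$$\|e\|\le D+\|v\|=D+\varphi(v-e)+\varphi(e)\le2D+F^t_1(\theta).$$

In the $L_p$ case with $v\ne0$, the functional $\varphi$ is integration against $\operatorname{sgn}(v)(|v|/\|v\|)^{p-1}$. This function is $\mathcal F$-measurable, so $\varphi(\zeta)=0$. Hence $F_l^t(\theta)=w_l(\|v\|)\varphi(e)$, which is also true when $v=0$.

Put $b=C_p\max(D,\delta)$ and $A=\max\{3,(2p)^{1/(p-1)}\}$. Choose $l$ such that $A\le\rho_l/b<2A$. Then $K_1=K_0(\rho_l/b)^{p-1}/p$ is at least 2, and is bounded in terms of $p$. We claim that

$$\|e\|\le b+K_1F^t_l(\theta).$$

If $\|v\|\le\rho_l$, integration of (8) gives $\|e\|^p\le b^p+K_0\rho_l^{p-1}F_l^t(\theta)$. The claim follows because $\|e\|^p\ge b^p+pb^{p-1}(\|e\|-b)$. If $\|v\|>\rho_l\ge3D$, then $F^t_l(\theta)=\varphi(e)\ge\|v\|-D$, and so $\|e\|\le\|v\|+D\le2F^t_l(\theta)$.

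In both cases, average over $t$, use convexity of the norm and apply (9). Since $l\lesssim\log(3+D/\delta)$, we obtain (5). ∎

### Standard estimates

By A2 and integration by parts, $|\int h\,d(G_n-G)|\lesssim n^{-1}\|h'\|_1$. Applying this to $h^2$ gives

$$\big|\,\|h\|_n-\|h\|_{L_2(G)}\big|\lesssim n^{-1}\|h'\|_2.\tag{10}$$

We also use the interpolation inequality

$$k^{-1}\|h'\|_2+k^{-1/2}\|h\|_\infty\lesssim\|h\|_2+k^{-m}\|h^{(m)}\|_2,\qquad k\ge1.\tag{11}$$

Taking $k$ to be a small multiple of $n$ yields

$$\|h\|_2\lesssim\|h\|_n+n^{-m}\|h^{(m)}\|_2,\qquad \|h\|_n\lesssim\|h\|_2+n^{-m}\|h^{(m)}\|_2.\tag{12}$$

Index the wavelets $\psi_I$ of level $j\ge j_0$ by the dyadic intervals $I$ of length $2^{-j}$. Each $\psi_I$ is supported in a fixed dilate of $I$, and $|\psi_I^{(s)}|\lesssim|I|^{-s-1/2}$ for $s\le m+1$. Let $\Pi_j$ be the $L_2$ projection onto $V_j$. For a function $h$, write $h_I=\int h\psi_I$, and let $h_{[j]}$ be the vector of coefficients of level $j$, with sequence norm $|\cdot|_p$. Put

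$$\alpha=r+\tfrac12-\tfrac1p,\qquad\bar p=\max(p,2),\qquad\Lambda(j)=2^{j(r+1/2-1/\bar p)}.$$

We need three facts.

**(W1)** At level $j$, $\|\sum c_I\psi_I\|_X\lesssim2^{j\alpha}|c|_p$ and $2^{j\alpha}|h_{[j]}|_p\lesssim\|h\|_X$. The second bound remains true if the wavelets are replaced by functions with the same support and size bounds and $r$ vanishing moments.

**(W2)** For $v\in V_j$, $\|v\|_X\lesssim\Lambda(j)\|v\|_2$.

**(W3)** Wavelet expansions converge unconditionally in $W^{r,p}$, and for disjoint index sets $\mathcal B_i$,

$$\sum_i\Big\|\sum_{I\in\mathcal B_i}h_I\psi_I\Big\|_X^{\bar p}\lesssim\|h\|_X^{\bar p}.$$

The first two follow from bounded overlap and Taylor's formula. The inequality in (W3) follows from unconditionality and the fact that $L_p$ has cotype $\bar p$. For the interior wavelets, unconditionality is the theorem on the line (Meyer, 1992) applied to an extension of $h$. The boundary wavelets, of which there are boundedly many at each level, are covered by Hardy's inequality and its dual.

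### Proof of Theorem 4

Put $\ell=\log n$ and

$$q=2\lceil(\log\ell)^2\rceil,\quad H=\lceil\ell^{1/4}\rceil,\quad Q=e^{\ell^{1/3}},\quad N=e^{\ell^{2/3}},\quad\nu=\ell n^{-1/2}.$$

For every fixed $C$ we have $\ell^C=o(2^q)$, $\ell^CC^{Hq}=o(Q)$ and $Q^C=o(N)$. Also $N=n^{o(1)}$.

*Step 1: dividing the data.* By sufficiency, we can generate from $y$ three independent normal vectors with the same mean as $y$ and with variances $(1+1/\ell)\sigma^2$, $2(1+\ell)\sigma^2$ and $2(1+\ell)\sigma^2$. Compute all the estimates $u$ from the first.

Let $2^J\asymp n^{3/4}$, and let $P$ be the least squares projection onto $V_J$. By (10) and (W2), $\|\cdot\|_n\asymp\|\cdot\|_2$ on $V_J$. Also $\|f-\Pi_Jf\|_n\lesssim1/n$. So $\theta=Pf$ satisfies

$$\|f-\theta\|_n+\|\Pi_Jf-\theta\|_2\lesssim1/n.\tag{13}$$

Apply $P$ to the second and third vectors. The results have covariance $O(\ell/n)$ in $(V_J,\|\cdot\|_2)$. By adding further normal noise we obtain independent $Y,Z\sim N(\theta,\nu^2I)$. If $n$ is too small or $\sigma$ too large for the construction, put $\hat f=0$.

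*Step 2: choosing a subspace.* Let $j_1$ be the first level with $2^{j_1}\ge N^3$, and examine the levels $j\ge j_1$ with $2^j\le n^{2/3}$. Call such a level *dense* if $|Y_{[j]}|_2^2\ge2^j\nu^2(1+2/N)$. Call an index at such a level *large* if $|Y_I|\ge2\nu Q$.

Let $\xi=(Y-\theta)/\nu$. Outside an event of probability $O(e^{-c\ell^2})$, all the examined levels satisfy

$$|\xi_{[j]}|_\infty\le\ell,\qquad\big||\xi_{[j]}|_2^2-2^j\big|\le2^{j/2}\ell,\qquad|\xi_{[j]}\cdot\theta_{[j]}|\le\ell|\theta_{[j]}|_2 .$$

Then $|Y_{[j]}|_2^2-2^j\nu^2$ differs from $|\theta_{[j]}|_2^2$ by at most $\frac12|\theta_{[j]}|_2^2+2^j\nu^2/N$. With (13), this gives

$$\begin{aligned}&|f_{[j]}|_2^2\gtrsim2^j\nu^2/N\ \text{ if $j$ is dense},&&|f_{[j]}|_2^2\lesssim2^j\nu^2/N\ \text{ if not},\\&|f_I|\ge\nu Q\ \text{ if $I$ is large},&&|f_I|\le3\nu Q\ \text{ if not}.\end{aligned}\tag{14}$$

Our estimator will lie in $V_J$ and have $L_2$ norm at most $n$. Its loss is therefore at most a power of $n$, and the exceptional event can be ignored.

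Make the indices into a graph by joining each interval to its parent, its two children and the adjacent intervals of the same length. Let $\hat\jmath$ be one more than the last dense level, or $j_1$ if there is none. Let $\mathcal I_0$ consist of all indices of level below $\hat\jmath$, all large indices, and their ancestors. Let $\mathcal I_i$ be the set of indices within distance $iq$ of $\mathcal I_0$. Passing to parents does not increase distances, so a neighbourhood of a set that is closed under taking ancestors is again closed under taking ancestors.

Draw $i$ uniformly from $\{1,\dots,H\}$. Let $\mathcal H\subset V_J$ be spanned by $V_{j_0}$ and $\{\psi_I:I\in\mathcal I_i\}$, and let $\Pi_{\mathcal H}$ be the $L_2$ projection onto it. The random radius ensures that, on average, little of $f$ lies just outside $\mathcal H$, whichever criterion is used.

*Step 3: applying Theorem 1.* Given $u$, let $\mathcal I^*$ be the union of $\mathcal I_i$ with all the levels below $j_u$. Let $\mathcal I'$ be its neighbourhood of radius $q/2$. The maximal dyadic intervals of level at least $j_0$ outside $\mathcal I'$ partition $[0,1]$ into *cells*, with lengths between $1/n$ and $2^{-j_1}$. Let $\mathcal A$ denote averaging over the cells.

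Enumerate the weight vectors $(\omega_0,\dots,\omega_r)$, $r\le m$, that consist of strictly positive polynomials with rational coefficients. Keep the first $n$, and average each over the dyadic intervals of length $2^{-j_1}$. Each resulting vector defines a measure $\mu$ on $r+1$ copies of $[0,1]$. The norm (3) is the $L_p(\mu)$ norm of $\mathcal Dh=(h,h',\dots,h^{(r)})$, and $\mathcal A$ is a conditional expectation for $\mu$.

Form a list with one entry for each $u\in\mathcal U_n$, each of these weight vectors, and each multiple $p$ of $e^{-\ell^2}$ in $(1,n]$. The entry consists of the map $L=\mathcal A\mathcal D$ into $L_p(\mu)$ and the estimate $Lu$. Then $\log M\lesssim\ell^2$. Let $\hat f$ be the estimator of Theorem 1 for the observation $\Pi_{\mathcal H}Z$, with $\Theta$ the ball of radius $n$ in $\mathcal H$.

Now fix $X$ and $u$. The criterion $X$ is within any prescribed factor greater than one of a criterion with weights in the enumeration. Averaging these weights changes the norm by a factor $1+o(1)$. We may therefore assume that the weights of $X$ are on the list.

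We may also treat $p$ as being on the list. Let $p'$ be the nearest listed exponent. In the proof of Theorem 1, $F^t_{jl}$ is an integral against

$$\operatorname{sgn}(v)\{|v|/\max(\rho_{jl},\|v\|_{L_{p'}(\mu)})\}^{p'-1}.$$

Here $v$ is a step function whose steps have measure $\gtrsim1/n$. Replacing $p'$ by $p$ therefore changes this function, and hence $\Gamma_{jl}$, by at most $n^C|p-p'|=o(\delta_j)$. It changes $\|L\|$ by a factor $1+o(1)$. So (9) holds for the exponent $p$, and Step 3 of that proof applies.

Condition on everything except $Z$ and the random numbers used in Theorem 1. Put

$$d=\|f-u\|_X,\qquad\Delta=\|L(f-\Pi_{\mathcal H}\theta)\|,\qquad\Lambda=\sup_{v\in\mathcal H}\|v\|_X/\|v\|_2,$$

and take $\zeta=(1-\mathcal A)\mathcal D(f-u)$. Then

$$\begin{aligned}\mathcal D(f-u)&=(L\Pi_{\mathcal H}\theta+\zeta-Lu)+L(f-\Pi_{\mathcal H}\theta),\\ \mathcal D(f-\hat f)&=(L\Pi_{\mathcal H}\theta+\zeta-L\hat f)+L(f-\Pi_{\mathcal H}\theta)+(1-\mathcal A)\mathcal D(u-\hat f).\end{aligned}$$

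The first identity shows that $D_j\le d+\Delta$ in (5).

Consider the last term of the second identity. If $I\in\mathcal I^*$, every cell meeting the support of $\psi_I$ has length $\lesssim2^{-q/2}|I|$. Hence $|(1-\mathcal A)\psi_I^{(s)}|\lesssim2^{-q/2}|I|^{-s-1/2}$, and this function is supported in a fixed dilate of $I$. A similar bound holds on $V_{j_0}$. Summing over $O(\ell)$ levels and using (W1), we get

$$\|(1-\mathcal A)\mathcal D(u-\hat f)\|\lesssim\ell2^{-q/2}\|u-\hat f\|_X\le o(1)\,(d+\|f-\hat f\|_X).$$

The remainder in (5) is $\lesssim\ell\nu\Lambda+D_j/\ell$. Thus, conditionally,

$$\operatorname{rms}\|f-\hat f\|_X\le(C_p+o(1))\,d+C\Delta+C\ell\nu\Lambda.\tag{15}$$

*Step 4: the bound on $\Lambda$.* Let $e_u=Q^{-1}2^{j_u(r+1/2)}n^{-1/2}$, which is the middle term of (7). We show that

$$\ell\nu\Lambda=o(d+e_u+n^{\eta-1/2}).\tag{16}$$

If $\alpha\le0$, then $r=0$ and $p\le2$, so $\Lambda\lesssim1$ and (16) is clear. Suppose that $\alpha>0$, and put $j^\circ=\max(\hat\jmath,j_u)$.

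Let $n_j$ be the number of large indices at a level $j\ge j_u$. There $f$ and $f-u$ have the same coefficients, so (14) and (W1) give $2^{j\alpha}n_j^{1/p}\lesssim d/(\nu Q)$. These indices and their ancestors bring at most $C\ell6^{Hq}n_j$ indices into $\mathcal I_i$, all of level at most $j+Hq$. Every index of $\mathcal I_i$ not accounted for in this way has level below $j^\circ+Hq$. The coefficients of a unit vector are at most one in modulus, so (W1) and (W2) give

$$\Lambda\lesssim\ell^2C^{Hq}\{\Lambda(j^\circ)+d/(\nu Q)\}.$$

The second term contributes $o(d)$ to $\ell\nu\Lambda$. For the first, put $\eta'=\eta/(2m+2)$ and consider three cases.

- If $2^{j^\circ}\le n^{\eta'}$, then $\Lambda(j^\circ)\le n^{\eta/2}$.
- If $2^{j^\circ}>n^{\eta'}$ and $j^\circ=j_u$, then $\Lambda(j^\circ)\le n^{-\eta'/\bar p}2^{j_u(r+1/2)}$.
- Otherwise $j=j^\circ-1\ge j_u$ is dense. By (14), $|f_{[j]}|_p\gtrsim2^{j/\bar p}\nu N^{-1/2}$, and so $d\gtrsim\nu\Lambda(j)\,2^{j(2/\bar p-1/p)}N^{-1/2}$. Since $2/\bar p-1/p>0$ and $2^{j+1}>n^{\eta'}$, we obtain $\nu\Lambda(j^\circ)\lesssim d/Q$.

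In each case (16) follows.

*Step 5: the bound on $\Delta$.* By (13), $\|\Pi_{\mathcal H}(f-\theta)\|_X\lesssim\Lambda/n$, which is covered by (16). It remains to apply $L$ to the sum of $f_I\psi_I$ over $I\notin\mathcal I_i$. These indices fall into three groups.

The first group has levels below $j_u+q$. These levels were examined and are not dense, and the indices are not large. By (14), the coefficients of this group at level $j$ have $|\cdot|_p$ norm $\lesssim2^{j/p}\nu QN^{-1/\bar p}$. By (W1), the group contributes

$$\lesssim2^{(j_u+q)(r+1/2)}\nu QN^{-1/\bar p}=o(e_u).$$

The second group consists of the remaining indices in $\mathcal I_{i+1}\setminus\mathcal I_i$. On these, $f_I=(f-u)_I$, and the groups for different $i$ are disjoint. By (W3), the root mean square of the contribution, taken over $i$, is $\lesssim H^{-1/\bar p}d=o(d)$.

The third group consists of the indices at distance more than $q$ from $\mathcal I^*$, and again $f_I=(f-u)_I$. Suppose that a cell $K$ meets the support of such a wavelet. All the proper ancestors of $K$ lie in $\mathcal I'$, which is at distance more than $q/2$ from $I$. Hence $|I|/|K|\lesssim2^{-q/2}$.

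The function $\mathcal D\psi_I$ integrates to zero over $K$ unless its supporting interval contains an endpoint of $K$. For each cell this happens for boundedly many $I$ at each level, and each $I$ meets at most two cells. Each such term has norm on $K$ of order at most

$$|K|^{1/p-1}|I|^{1/2-r}|f_I|=(|I|/|K|)^{1-1/p}|I|^{-\alpha}|f_I|.$$

By (W1), level $j$ therefore contributes $\lesssim\min(2^{-q/2},n2^{-j})^{1-1/p}d$. The sum over $j$ is $o(d)$.

Insert these bounds and (16) in (15), and take the root mean square over the remaining variables. Since $\operatorname{rms}(d)=R'_X(u)$, this proves (7). ∎

### A lemma on smoothing splines

Put $k=\max(1,\lambda^{-1/(2m)})$.

**Lemma 1.** *Uniformly over $\|f\|_{m,2}+\|f\|_X\le B$, the following hold for large $n$.*

*(a) For every $\lambda$, $\ \min(k,\sqrt n)^{r+1/2}n^{-1/2}\lesssim R_X(f_\lambda)+n^{-1/2}$.*

*(b) The infimum defining $R_X^*$ may be restricted to $k\le\sqrt n$. If $r=0$, then $R_X^*\lesssim n^{-3/10}$.*

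*(c) If $k\le\sqrt n$, $j\ge j_0$ and $2^j\ge k$, then $\operatorname{rms}\|f_\lambda-\Pi_jf_\lambda\|_X\lesssim k2^{-j}\{R_X(f_\lambda)+n^{-1/2}\}$.*

**Proof.** The normal equation for (2) is

$$\lambda\int f_\lambda^{(m)}\phi^{(m)}=\langle y-f_\lambda,\phi\rangle_n,\qquad\phi\in W^{m,2}.\tag{17}$$

For noiseless data from a function $h$, it shows that $b=h-A_\lambda h$ satisfies

$$\|b\|_n^2+\lambda\|b^{(m)}\|_2^2=\lambda\int h^{(m)}b^{(m)}.\tag{18}$$

Hence $\|b^{(m)}\|_2\le\|h^{(m)}\|_2$ and $\|b\|_n\le\lambda^{1/2}\|h^{(m)}\|_2$. Also $\|b\|_n\le\|h\|_n$.

The smoothing matrix has eigenvalues $1/(1+\lambda\tau_i)$. Here $\tau_i=0$ for $i\le m$, and $\tau_i\gtrsim i^{2m}$ for $i>m$, by (12) and the min-max principle. Its trace is therefore $O(k)$. By (17), the noise $w=A_\lambda\varepsilon$ satisfies $E(\|w\|_n^2+\lambda\|w^{(m)}\|_2^2)\lesssim k/n$. For $k\le\sqrt n$ and $h=f-f_\lambda$, these bounds, (11) and (12) give

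$$\operatorname{rms}\big(k^{-1}\|h'\|_2+k^{-1/2}\|h\|_\infty\big)\lesssim k^{-m}+(k/n)^{1/2}.\tag{19}$$

In particular, $\operatorname{rms}\|h\|_\infty\lesssim1$ and $\operatorname{rms}\|h'\|_2\lesssim n^{1/4}$.

(a) The assertion is trivial for bounded $k$. Otherwise let $2^j$ be a sufficiently small multiple of $\min(k,\sqrt n)$. By (18) and (12), $\|\psi_I-A_\lambda\psi_I\|_2\le\frac12$ for all $I$ of level $j$. The linear functional $y\mapsto(A_\lambda y)_I$ thus takes a value of at least $\frac12$ at a vector of Euclidean length $O(\sqrt n)$. Its standard deviation is therefore $\gtrsim n^{-1/2}$, and so $E|(f_\lambda-f)_I|\gtrsim n^{-1/2}$. Now apply (W1).

(b) If $r\ge1$, the choice $\lambda=\infty$ has risk $O(1)$, while (a) gives risk $\gtrsim n^{1/4}$ for $k>\sqrt n$. If $r=0$, then (19) with $k=n^{1/(2m+1)}$ gives risk $O(n^{-3/10})$, since $m\ge2$. In that case (a) gives risk $\gtrsim n^{-1/4}$ for $k>\sqrt n$.

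(c) We may assume $\lambda<\infty$, since $f_\infty\in V_{j_0}$. For $I$ of level $j$, let $\Psi_I$ be $2^{2mj}$ times the $2m$-fold integral of $\psi_I$ from 0. Because $\psi_I$ has $3m$ vanishing moments, $\Psi_I$ has the same support and size bounds as $\psi_I$ and has $m$ vanishing moments. Its derivatives of order below $2m$ vanish at 0 and 1. Taking $\phi=\Psi_I$ in (17) gives

$$|(f_\lambda)_I|\le(k2^{-j})^{2m}\,|\langle\varepsilon+h,\Psi_I\rangle_n|.$$

The variable $\langle\varepsilon,\Psi_I\rangle_n$ is normal with mean zero and variance $\lesssim n^{-1}(1+2^j/n)$. Further,

$$\Big|\langle h,\Psi_I\rangle_n-\int hg\Psi_I\Big|\lesssim n^{-1}\big(2^{j/2}\|h\|_\infty+\|h'\|_2\big).$$

For $2^j\ge k$, both the normal term and this last bound have root mean square $\lesssim n^{-1/2}(2^j/k)^{1/2}$. Apply (W1) to the integrals $\int hg\Psi_I$. The part of $f_\lambda$ at level $j$ then has root mean square $X$-norm

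$$\lesssim(k2^{-j})^{2m}R_X(f_\lambda)+(k2^{-j})^{2m-r-1}k^{r+1/2}n^{-1/2}.$$

Since $2m-r-1\ge1$, summing over the levels and using (a) completes the proof. ∎

### Proof of Theorem 2

*Known variance.* Let $\mathcal U_n$ consist of the estimators $\Pi_jf_\lambda$, where $2^j\le n^{3/5}$ and $1/\lambda$ runs over a grid of spacing $n^{-m-2}$ in $[0,n^m]$.

By Lemma 1(b), it is enough to compare $\hat f$ with $f_\lambda$ when $k\le\sqrt n$. Let $1/\lambda'$ be the grid point nearest to $1/\lambda$. The nonzero $\tau_i$ are bounded away from zero, so the spectral representation and (12) give $\|f_\lambda-f_{\lambda'}\|_2\lesssim n^{-m-2}\|y\|_n$. Take $2^j\asymp k\log n$ and $u=\Pi_jf_{\lambda'}$. By Lemma 1(c) and (W2),

$$R_X(u)\le(1+o(1))R_X(f_\lambda)+O(n^{-1/2}).$$

By Lemma 1(a), the middle term of (7) is $o(R_X(f_\lambda)+n^{-1/2})$.

The error of $u$ is a fixed function $b$ plus symmetric noise $w$. The function $E\|sb+tw\|_X^2$ is convex and even in each of $s$ and $t$. Hence multiplying $\sigma$ by $c>0$ multiplies the risk by at most $\max(1,c)$. In particular $R'_X(u)\le(1+o(1))R_X(u)$. Theorem 4, with a smaller $\eta$, now gives (6).

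*Unknown variance.* Use $P$, $J$ and $\ell$ from the proof of Theorem 4, and put $\hat\sigma^2=n\|y-Py\|_n^2/(n-2^J)$. This is independent of $Py$. By (13), $|\hat\sigma/\sigma-1|\le\ell n^{-1/2}$ outside an event of probability $O(e^{-c\ell^2})$.

Replace $y$ by $y^\circ=Py+\hat\sigma(I-P)\gamma$, where $\gamma$ is standard normal, and run the procedure with $\hat\sigma$ in place of $\sigma$. Given $\hat\sigma$ in the above range, compare the law of $y^\circ$ with the law of data from (1) with variance $\hat\sigma^2$. They differ by a relative change of variance $O(\ell n^{-1/2})$ in $2^J$ coordinates, and by a shift of Euclidean length $O(n^{-1/2})$. The log likelihood ratio is therefore $O(\ell^2n^{-1/8})$, outside an event of probability $O(e^{-c\ell^2})$.

The loss is bounded by a power of $n$, so these exceptional events are negligible. Thus (7) still holds after multiplication by $1+o(1)$, with $R_X'(u)$ computed at $\hat\sigma$. The scaling property above gives (6) again.

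*The prediction norm.* Let $X$ be the $L_2(G)$ norm. Since $\hat f\in V_J$, (10) and (W2) give

$$\|\hat f-f\|_n\le(1+o(1))\|\hat f-f\|_X+O(1/n).$$

For $k\le\sqrt n$, the risks of $f_\lambda$ in the two norms differ by $O(n^{-3/4})$, by (10) and (19). For $k>\sqrt n$, the prediction risk is at least its value for $f=0$ and $k=\sqrt n$, because the variance is monotone in $\lambda$. By Lemma 1(a) this value is $\gtrsim n^{-1/4}$, which exceeds $R_X^*$. This completes part (a).

*Part (b).* Choose $\phi$ with $\phi^{(m)}\in C_c^\infty(0,1)$ and $\int f^{(m)}\phi^{(m)}=1$. For $b=f-A_\lambda f$, equation (17) gives

$$\lambda\Big(1-\int b^{(m)}\phi^{(m)}\Big)=\langle b,\phi\rangle_n .$$

The integral is $O(\|b\|_1)$, and the right-hand side is $O(\|b\|_1+1/n)$. Hence $\min(\lambda,1)\lesssim R_X(f_\lambda)+1/n$. Together with Lemma 1(a), this gives $R_X^*\gtrsim n^{-2m/(4m+1)}$. For small $\eta$, the last term of (6) is then $o(R_X^*)$. ∎

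### Proof of Theorem 3

Fix a small $\gamma>0$. By the definition of $C_p$, there is a bounded variable $S$ with mean zero and $\|S\|_p>(C_p-\gamma)\|1+S\|_p$.

Let $\phi=\beta^{(m)}/g$ for a nonzero $\beta\in C_c^\infty(0,1)$. Then $\phi$ is orthogonal in $L_2(G)$ to the polynomials of degree less than $m$. Put $I_0=\int|\phi^{(r)}|^p\omega_r$. By taking the support of $\beta$ short enough, we can arrange that $\|\phi\|_X^p\le(1+\gamma)I_0$. Put

$$b=n^{2\eta-1/2},\qquad K=\lceil n^{9\eta}\rceil,\qquad f^0=b\phi .$$

*Step 1: at $f^0$ the oracle risk is $o(b)$.* Take $k=\log n$. For $h=\phi$, integration by parts bounds the right-hand side of (18) by $C\lambda\|\phi-A_\lambda\phi\|_2$. With (12), this gives $\|\phi-A_\lambda\phi\|_2\lesssim k^{-2m}$. Let $2^j$ be a sufficiently large multiple of $k$, so that the term in $R_X(f_\lambda)$ from Lemma 1(c) can be absorbed. By (W2),

$$R_X(f_\lambda)\lesssim k^{m+1/2}\{bk^{-2m}+(k/n)^{1/2}\}+b\|\phi-\Pi_j\phi\|_X=o(b).$$

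*Step 2: an undetectable ripple.* If $r\ge1$, approximate $S$ by a smooth 1-periodic function $\chi$ with mean zero and $\|\chi\|_p>(C_p-\gamma)\|1+\chi\|_p$. Let $\Xi$ be periodic with $\Xi^{(r)}=\chi$, and put

$$\zeta(x)=b\,\phi^{(r)}(x)K^{-r}\,\Xi(Kx).$$

Then $\zeta^{(r)}(x)=b\phi^{(r)}(x)\chi(Kx)+O(b/K)$, and the lower derivatives are $O(b/K)$. Since $n\|\zeta\|_n^2\to0$, the total variation distance between the laws of the data under $f^0$ and $f^0+\zeta$ tends to zero.

If $r=0$, choose $\kappa\in C_c^\infty(0,1)$ so close to one in $L_p$ that $\chi=S\kappa(U)$ satisfies the same inequality, where $U$ is an independent uniform variable. With independent copies $S_i$ of $S$, put

$$\zeta(x)=b\,\phi(x)\sum_{i=0}^{K-1}S_i\,\kappa(Kx-i).$$

We use the standard second moment calculation (Ingster and Suslina, 2003). The likelihood ratio of the resulting mixture with respect to the law under $f^0$ has second moment $E\exp(\sum c_iS_iS_i')$, where the $S_i'$ are further independent copies and $0\le c_i\lesssim nb^2/K$. By Hoeffding's lemma, this is at most $\exp(Cn^2b^4/K)\to1$. So again the total variation distance tends to zero.

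In both cases, $f^0$ and $f^0+\zeta$ have $W^{q,\infty}$ norm $O(bK^q)=o(1)$. Averaging over the periods gives

$$b^{-p}\|\zeta\|_X^p\to I_0\|\chi\|_p^p,\qquad b^{-p}\|f^0+\zeta\|_X^p\le(1+\gamma)I_0\|1+\chi\|_p^p+o(1),$$

where we have used $\|1+\chi\|_p\ge1$. Also $\langle f^0+\zeta,x^s\rangle_n=o(b)$ for $s<m$. When $r=0$, these statements hold in probability over the $S_i$.

Under $f^0+\zeta$, the least squares polynomial $f_\infty$ therefore has root mean square norm $o(b)$. Consequently,

$$R_X^*\le\|f^0+\zeta\|_X+o(b).\tag{20}$$

*Step 3: the contradiction.* Suppose that estimators satisfy the inequality of the theorem for infinitely many $n$. Since $n^{\eta-1/2}=o(b)$, Step 1 shows that $\|\hat f-f^0\|_X=o_P(b)$ under $f^0$. By Step 2, the same is true under the alternative. We can thus choose realizations of $\zeta$ for which all the estimates of Step 2 hold and, at $f=f^0+\zeta$,

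$$R_X(\hat f)\ge\|\zeta\|_X-o(b).$$

Comparison with (20) gives $C\ge(C_p-\gamma)(1+\gamma)^{-1/p}$, which is false for small $\gamma$. ∎
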